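\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oX}{\overline{X}}
\newcommand{\uX}{\underline{X}}
\newcommand{\oB}{\overline{B}}
\newcommand{\uB}{\underline{B}}

\title{\textbf{Private Signals for Epidemic Containment on Networks:\\ Sharp Structural Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A government that reaches people through their phones can tell each of them something different about an epidemic. Pathak and Kulkarni showed that, when everyone receives the same signal, the aggregate precautionary effort in a networked public goods game is a network term times a utility term. They left private signals open. We extend their structural theorem to arbitrary private signals and finitely many infection states, assuming that the effort of an informed, isolated individual is positive and varies with the state. On every network $G$, expected aggregate effort is at most $\alpha(G)W$, where $\alpha(G)$ is the independence number and $W$ is an explicit constant independent of $G$. This constant is the best possible, and it can exceed its public counterpart by an arbitrarily large factor. We find the necessary and sufficient condition on the utility and the prior under which the bound is exact on all networks of sufficiently large households. On chordal networks, which include trees, private signals secure in \emph{every} equilibrium, up to an arbitrarily small loss, the effort that public signals achieve in the \emph{best} equilibrium. We also bound the probability that a random individual is safe, with best possible coefficients and without passing to a limit in the curvature of the benefit function.
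\end{abstract}

\section{Introduction}\label{sec:intro}

During the COVID-19 pandemic, health authorities began to deliver warnings to individual phones. Unlike a broadcast, such a warning leaves its recipient unsure of what others have been told. This matters because precautions protect one's contacts as well as oneself. A person who knows that her neighbours have been warned may leave the effort to them, while a person who may be the only one warned cannot. In this paper we ask \emph{how much a government can gain from private signals, and how the answer depends on the contact network.}

Our starting point is the model of Pathak and Kulkarni \cite{PK}. Individuals play a public goods game on a graph $G$ without knowing the infection level. The government cares either about aggregate effort or about the probability that a random individual is safe. It is optimistic or pessimistic according to whether it expects the best or the worst equilibrium. The main theorem of \cite{PK} separates the role of the network from that of the utility function when signals are public. In particular, the optimal aggregate effort is $\alpha(G)C$ for an optimist and $m(G)C$ for a pessimist. Here $\alpha(G)$ is the independence number, $m(G)\le\alpha(G)$ is another graph parameter, and $C$ is the largest expected effort that can be induced in an isolated individual.

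That theorem rests on the fact that each public signal starts an ordinary public goods game, whose equilibria are rescalings of a fixed set of vectors. With private signals there is no common posterior, and the reduction is unavailable. The analysis of private signals is posed as an open problem in \cite[Section 5.3]{PK}.

We work with bounded, smooth, strictly concave benefits, and assume that an informed, isolated individual exerts a positive effort that varies with the state. Our first finding is that the independence number still governs the optimist's problem, with a new utility term $W\ge C$. No policy yields more than $\alpha(G)W$, and $W$ cannot be lowered. Under an attainability condition that does not involve the network, the value equals $\alpha(G)W$ on every network of sufficiently large households, however the households are linked. The condition is also necessary. For the exponential benefits considered in \cite{PK}, it holds when $C<1$, and then $W>C$. When $C>1$ it fails, and $W=\exp(C-1)$.

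Our second finding is that private signals can remove bad equilibria. On every chordal network a pessimist can secure $\alpha(G)C$, up to an arbitrarily small loss. On a star with $n$ nodes this is $n-1$ times the public guarantee. Finally, we bound the safety objective on every network by a sum of network terms times utility terms, and show that none of the utility terms can be lowered.

\subsection{Related works}

The underlying game is due to Bramoull\'e and Kranton \cite{BK}. Pandit and Kulkarni \cite{PaK} showed that maximum independent sets give its effort-maximizing Nash equilibria. Persuasion of one receiver was studied by Kamenica and Gentzkow \cite{KG}. With several receivers, the outcomes of private signals are the Bayes correlated equilibria of Bergemann and Morris \cite{BM}.

For continuous actions, Smolin and Yamashita \cite{SY} certify optimal information structures by duality and solve symmetric linear-quadratic games. Our constant $W$ also comes from attaching a multiplier to first-order conditions. Miyashita and Ui \cite{MU} treat linear-quadratic-Gaussian games, including games on networks. In our problem marginal benefits are nonlinear, and the constraint that effort be nonnegative is central. Gains from privately addressing only part of a population are known in resource competition \cite{YIF} and in nonatomic games \cite{KST}. Haghtalab, Qiao and Yang \cite{HQY} use signals about agents' types to reduce the total workload of a collaboration on a network.

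Design against the worst equilibrium is studied in \cite{MPT,MOT}. Farhadi and Chli \cite{FC} solve such a problem on networks with binary actions and strategic complements. Our actions are continuous and are strategic substitutes. We borrow from this literature the idea of a chain of overlapping types, which goes back to Rubinstein \cite{Rub}. Our upper bounds use a weighted form of Erd\H{o}s's proof of Tur\'an's theorem \cite{Erd}.

The closest work is \cite{PK}, whose payoffs, objectives and attitudes we keep. We enlarge its class of policies from public signals to all signals.

\subsection{Organization of the paper}

Section \ref{sec:prelim} recalls the public case and defines the classes of networks we need. Section \ref{sec:model} gives the model with private signals. Section \ref{sec:results} states and illustrates the results, and Section \ref{sec:disc} discusses their implications and limits. The proofs are in Appendix \ref{sec:proofs}.

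\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Public goods game on networks}

Let $G=(V,E)$ be a simple graph on $n$ nodes, and let $N[k]$ consist of $k$ and its neighbours. For an effort profile $x\in[0,\infty)^V$, write $x(U)=\sum_{k\in U}x_k$ and $\cE_k=x(N[k])$. Individual $k$ receives $b(\cE_k)-cx_k$, where $b$ is increasing and strictly concave and $c>0$. If $b'(e^*)=c$ with $e^*>0$, the Nash equilibria are the profiles $e^*z$ with
\begin{equation}\label{eq:lcp}
z_k\ge0,\qquad z(N[k])\ge1,\qquad z_k\big(z(N[k])-1\big)=0\qquad(k\in V).
\end{equation}
The largest value of $z(V)$ subject to \eqref{eq:lcp} is $\alpha(G)$ \cite{PaK}. We denote the smallest by $m(G)$, with $m=0$ for the graph with no nodes.

The \emph{local independence number} of $k$ is the independence number of the subgraph induced by $N[k]$. Let $f_a(G)$ be the fraction of nodes whose local independence number is $a$.

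\begin{defn}[Thick networks]
$G$ is \emph{$r$-thick} if it contains $\alpha(G)$ disjoint cliques of size $r$ with no edges between them.
\end{defn}

\begin{defn}[Peelings]
An \emph{$r$-peeling} of $G$ is a sequence of disjoint cliques $Q_1,\dots,Q_q$, called layers, with subsets $H_i\subseteq Q_i$ of size $r$, such that all neighbours of nodes of $H_i$ lie in $Q_1\cup\dots\cup Q_i$. The nodes of $H_i$ are \emph{leaders} and those of $Q_i\setminus H_i$ are \emph{followers}. The nodes in no layer induce the \emph{remainder}. $G$ is \emph{$r$-peelable} if it has an $r$-peeling with empty remainder.
\end{defn}

Leaders of different layers are never adjacent. Hence a peeling with empty remainder has $q=\alpha(G)$, and $r$-peelable networks are $r$-thick.

A graph is \emph{chordal} if it has no induced cycle of length four or more. Such a graph has a node $v$ for which $N[v]$ is a clique \cite{Dir}. Deleting $N[v]$ and repeating shows that chordal graphs are $1$-peelable.

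A \emph{network of households} is obtained from any graph by replacing each node with a clique, and each edge with all edges between the two cliques. If each household has at least $r$ members, the network is $r$-thick. If the original graph is also chordal, the network is $r$-peelable.

\subsection{Bayesian persuasion with public signals}

Now let the benefit $b(\cdot\,;\iota)$ depend on an unknown state $\iota$. The \emph{unilateral effort} $e^*(\mu)$ at belief $\mu$ solves $\sum_\iota\mu(\iota)b'(e^*;\iota)=c$. A public signal $\sigma$ induces a posterior $\mu_\sigma$. Put
\[
C=\max_\sigma\E[e^*(\mu_\sigma)].
\]
This is the concave closure of $e^*$ at the prior, and it is attained by a signal with finitely many values \cite{KG}.

By \eqref{eq:lcp}, the optimal public policy gives aggregate effort $\alpha(G)C$ in the best equilibrium and $m(G)C$ in the worst. These are parts 1 and 2 of \cite[Theorem 1]{PK}. Part 3 concerns the worst-case safety, which is at least $\E[b(e^*(\mu_\sigma);\iota)]$, with equality when \eqref{eq:lcp} has a positive solution. Part 4 gives the best-case safety in two limits, in which $b$ becomes flat or linear on $[e^*,ne^*]$.

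\section{Model}\label{sec:model}

\subsection{Setting}

The infection state $\iota$ lies in a finite set $I$ and has a common prior $\mu_0$ of full support. Each $b(\cdot\,;\iota):[0,\infty)\to[0,1]$ is continuously differentiable, increasing and strictly concave. It is the probability of staying safe. The net marginal benefit
\[
g(y;\iota)=b'(y;\iota)-c
\]
is bounded, uniformly continuous and strictly decreasing in $y$. Inside expectations we omit $\iota$, so that $\E[g(Y)]$ means $\E[g(Y;\iota)]$. Let $e_\iota$ be the unilateral effort when the state is known to be $\iota$, and let $\bar e=\max_\iota e_\iota$.

\subsection{Epidemic game with private signals}

A \emph{policy} $\pi$ is a conditional distribution, given $\iota$, of signals $(s_k)_{k\in V}$ with values in standard Borel spaces. Individual $k$ knows $\pi$ and $G$ but observes only $s_k$. A signal is \emph{finite} if it takes finitely many values.

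\begin{defn}[Equilibrium]
An \emph{equilibrium} of $\pi$ is a profile of measurable strategies $x_k=x_k(s_k)\ge0$ such that each $x_k$ almost surely maximizes $\E[b(\cE_k)\mid s_k]-cx_k$, given the other strategies.
\end{defn}

Best responses are unique by strict concavity, so mixed strategies add nothing. They lie in $[0,\bar e]$, so every policy with finite signals has an equilibrium \cite{Ros}. Let $\pi$ range over the policies that have an equilibrium, and $x$ over the equilibria of $\pi$. The government's four values are
\begin{align*}
\oX(G)&=\sup_\pi\sup_x\E[x(V)], & \uX(G)&=\sup_\pi\inf_x\E[x(V)],\\
\oB(G)&=\sup_\pi\sup_x\frac1n\sum_k\E[b(\cE_k)], & \uB(G)&=\sup_\pi\inf_x\frac1n\sum_k\E[b(\cE_k)].
\end{align*}
The first row measures aggregate effort and the second measures safety. Upper bars refer to the optimist and lower bars to the pessimist.

\section{Results}\label{sec:results}

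We first give the structural theorem and then examine when its effort bound is attained. Two assumptions hold throughout. With two states, both follow from the assumptions of \cite{PK}.

\begin{assume}\label{as:1}
$b'(0;\iota)>c$ in every state, so that $e_\iota>0$.
\end{assume}

\begin{assume}\label{as:2}
The efforts $e_\iota$ are not all equal.
\end{assume}

\subsection{Structural characterisation of the government's objectives}

The utility term that replaces $C$ is
\begin{equation}\label{eq:W}
W=\min_{0\le p<c}\frac{\Pi(p)}{c-p},\qquad\text{where}\qquad
\Pi(p)=\sum_{\iota\in I}\mu_0(\iota)\max_{y\ge0}\,y\big(b'(y;\iota)-p\big).
\end{equation}
Lemma \ref{lem:dual} shows that these extrema exist. The other utility terms come from the following problem, which also makes no reference to a network.

\begin{defn}[Plans]
For an integer $a\ge1$, an \emph{$a$-plan} is a random vector $(Y_1,\dots,Y_a)\ge0$ with finitely many values, jointly distributed with $\iota\sim\mu_0$, such that
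\begin{equation}\label{eq:plan}
\sum_{i=1}^a\E[Y_i\,g(Y_i)]\ge0\qquad\text{and}\qquad\E[g(T)]\le0,\qquad\text{where }T=Y_1+\dots+Y_a.
\end{equation}
Let $W_a=\sup\E[T]/a$ and $S_a=\sup\E[b(T)]$, the suprema being over all $a$-plans. We call $W$ \emph{attainable} if some $1$-plan $Y$ has $\E[Y]=W$.
\end{defn}

For every finite public signal, $Y=e^*(\mu_\sigma)$ is a $1$-plan. Thus $W_1\ge C$ and $S_1\ge\E[b(e^*(\mu_\sigma))]$.

\begin{theorem}[Structural characterization under private signals]\label{th:main}
Under Assumptions \ref{as:1} and \ref{as:2}, the following hold.
\begin{enumerate}
\item (Aggregate effort, optimistic government)
\begin{enumerate}
\item For every network $G$,
\[
\alpha(G)\,C\le\oX(G)\le\alpha(G)\,W_{\alpha(G)}\le\alpha(G)\,W.
\]
\item For every $a$, $\sup\{\oX(G):\alpha(G)=a\}=aW_a$. Moreover, $\sup_G\oX(G)/\alpha(G)=W$.
\item If $W$ is attainable, there is an $r$ such that
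\[
\oX(G)=\alpha(G)\,W\qquad\text{for every $r$-thick }G.
\]
If $W$ is not attainable, this equality fails on every complete network, and there is no $r$ for which $\oX(G)/\alpha(G)$ is constant over $r$-thick networks.
\end{enumerate}

\item (Aggregate effort, pessimistic government)
\begin{enumerate}
\item If $G$ has a $1$-peeling with $q\ge0$ layers and remainder $G'$, then
\[
\uX(G)\ge\big(q+m(G')\big)C\ge m(G)\,C.
\]
In particular, $\uX(G)\ge\alpha(G)C$ for every chordal $G$.
\item If $W$ is attainable, there is an $r$ such that $\uX(G)=\oX(G)=\alpha(G)W$ for every $r$-peelable $G$.
\end{enumerate}

\item (Safety, pessimistic government)
\begin{enumerate}
\item If $G$ has a $1$-peeling with empty remainder and set of leaders $H$, then for every finite public signal $\sigma$,
\[
\uB(G)\ge\frac1n\sum_k\E\big[b\big(|N[k]\cap H|\,e^*(\mu_\sigma)\big)\big].
\]
\item For every $\eta>0$ there is an $r$ such that $\uB(G)\ge S_1-\eta$ for every $r$-peelable $G$. No number larger than $S_1$ has this property.
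\end{enumerate}

\item (Safety, optimistic government) For every network $G$,
\[
\oB(G)\le\sum_{a\ge1}f_a(G)\,S_a.
\]
Each coefficient is the best possible: $\sup\{\oB(G):f_a(G)=1\}=S_a$ for every $a$.
\end{enumerate}
\end{theorem}

The upper bounds come from splitting the active individuals into at most $\alpha(G)$ groups, so that each enjoys at least the total effort of her group. The group totals then satisfy \eqref{eq:plan}. The first inequality in \eqref{eq:plan} merges the incentive constraints of all active individuals into one, so one might expect the resulting bound to be loose. It is sharp because a total $Y$ can be divided at random within a clique so that the likelihood of any given positive share is proportional to $Y$. All positive recommendations then carry the same information about $(\iota,Y)$, and their incentive constraints coincide.

For parts 2(a) and 3(a), observe that a follower enjoys all the effort made in her layer. We add a rare event in which the leader and the followers are uncertain about each other's signals. This uncertainty forces the leader to supply almost all of the layer's expected effort, and the argument passes from one layer to the next.

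Some restriction on the network is needed for the conclusion $\uX(G)\ge\alpha(G)C$. Take the complete bipartite graph $K_{2,t}$ with $t\ge3$, and suppose $\bar e\le2\min_\iota e_\iota$. Under any policy it is an equilibrium for the two nodes on the small side to exert their unilateral efforts and for the others to exert none. Hence $\uX(K_{2,t})\le2C$, although $\alpha(K_{2,t})=t$.

\subsection{Optimal signaling policy}

Theorem \ref{th:main} tells us exactly when an optimist who maximizes effort can ignore private signals.

\begin{corollary}[Optimality of public signals]\label{cor:public}
Let $\sigma$ be a finite public signal attaining $C$. Then $\oX(G)=\alpha(G)C$ for all $G$ if and only if there is a $p\in[0,c)$ such that, almost surely, $e^*(\mu_\sigma)$ maximizes $y\mapsto y(b'(y;\iota)-p)$ over $y\ge0$.
\end{corollary}

With two states, as in \cite{PK}, we can locate the thickness required in part 1(c) to within one individual.

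\begin{theorem}[Networks that attain the bound]\label{th:two}
Let $I=\{h,l\}$. Suppose that $W$ is attainable and $W>C$. Suppose also that, for some minimizer $p$ in \eqref{eq:W}, the function $y(b'(y;\iota)-p)$ has a unique maximizer $y_\iota$ in each state. Put $R=\max(y_h/y_l,\,y_l/y_h)$. Then
\[
G\text{ is }(\lceil R\rceil+1)\text{-thick}\quad\Longrightarrow\quad\oX(G)=\alpha(G)W\quad\Longrightarrow\quad G\text{ is }\lceil R\rceil\text{-thick}.
\]
If $R$ is an integer, then $\oX(G)=\alpha(G)W$ if and only if $G$ is $R$-thick.
\end{theorem}

The optimal policy on these thick networks is explicit. In state $\iota$ the government divides $y_\iota$ among the members of each of the $\alpha(G)$ cliques, by the rule in Lemma \ref{lem:share}. Each member is told only her own share, and everyone else is told nothing.

\subsection{Illustration of main results}

For $0\le p<c$ and any bounded random variable $Y\ge0$,
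\begin{equation}\label{eq:weak}
(c-p)\E[Y]+\E[Yg(Y)]=\E\big[Y(b'(Y)-p)\big]\le\Pi(p).
\end{equation}
Equality holds exactly when $Y$ is almost surely a maximizer in the definition of $\Pi(p)$. This gives a simple test. If such maximizers $y_\iota$ satisfy $\E[y_\iota g(y_\iota)]=0$ and $\E[g(y_\iota)]\le0$, then $p$ is a minimizer in \eqref{eq:W}, $W=\E[y_\iota]$, and $W$ is attainable.

\begin{example}\label{ex:1}
Let $b(y;\iota)=1-\theta_\iota\exp(-y)$ with $c<\theta_l<\theta_h\le1$, as in \cite[Example 1]{PK}. Here $e^*$ is concave in the belief, so $C=\log(\E[\theta_\iota]/c)$. For $0\le p\le c$, the unique maximizer $y_\iota\in(0,1]$ solves $\theta_\iota(1-y)\exp(-y)=p$.

Suppose first that $C<1$. The quantity $\E[y_\iota g(y_\iota)]$ is continuous in $p$. It equals $c\exp(C-1)-c<0$ at $p=0$ and is positive at $p=c$, so it vanishes at some $p\in(0,c)$. There $y_l<y_h$ and $b'(y_\iota;\iota)=p/(1-y_\iota)$. Hence $g(y_h;h)>0>g(y_l;l)$, and
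\[
\E[g(y_\iota)]=\mu_0(h)\,g(y_h;h)\,(1-y_h/y_l)<0.
\]
So $W$ is attainable. Since $y_l\ne y_h$, inequality \eqref{eq:weak} is strict for the constant $Y=C$, which gives $W>C$. All hypotheses of Theorem \ref{th:two} hold.

Now suppose that $C\ge1$. Taking $y=1$ gives $\Pi(p)\ge c\exp(C-1)-p\ge(c-p)\exp(C-1)$, with equality at $p=0$. Therefore
\[
W=\exp(C-1).
\]
By part 1(b), the supremum over networks of the ratio of the private value to the public value is $\exp(C-1)/C$, which is unbounded as $c\to0$. For $C>1$, $W$ is not attainable, since equality in \eqref{eq:weak} at $p=0$ would force $Y=1$.

In both cases $b=1-c-g$. On a complete network, every public policy therefore gives safety exactly $1-c$. Lemma \ref{lem:reg} provides a $1$-plan with $\E[g(Y)]<0$, so $S_1>1-c$. By part 3(b), on large complete networks a private policy does strictly better in every equilibrium.
\end{example}

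\begin{example}
In Example \ref{ex:1}, take $c=\mu_0(h)=0.2$, $\theta_l=0.15\exp(1/3)$ and $\theta_h=0.3\exp(2/3)$. The test holds with $p=0.1$, $y_l=1/3$ and $y_h=2/3$. Thus $W=0.4$, whereas $C\approx0.352$. Since $R=2$, the value $0.4\,\alpha(G)$ is reached exactly on the networks that have an induced matching with $\alpha(G)$ edges.

The government alerts both members of each matched pair in the high state, and one member at random in the low state. Alerted individuals exert $1/3$ and the others exert nothing. An alerted individual assigns probability $1/3$ to the high state, so her marginal benefit is $\frac13(0.3)+\frac23(0.15)=c$. An unalerted partner has marginal benefit $0.15<c$.
\end{example}

\section{Discussion and Conclusion}\label{sec:disc}

\subsection{Policy implications}

Privacy helps the government in two ways. It hides from each individual how much of the burden her contacts carry, which can raise the utility term from $C$ to $W$. It also lets the government decide who carries the burden, which on chordal networks raises the pessimist's guarantee from $m(G)C$ to at least $\alpha(G)C$. When $W$ is attainable, part 2(b) shows that both gains are available together on chordal networks of large enough households.

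The optimal policies on thick networks remain scalable in the sense of \cite{PK}. The rule used inside a clique is computed once from the utility and the prior, and the network only determines which cliques are addressed. Finding those cliques still requires a maximum independent set.

\subsection{Conclusions}

We have extended the structural theorem of \cite{PK} to private signals. The optimist's two objectives obey sharp bounds on all networks. Under attainability, aggregate effort decomposes exactly on sufficiently thick networks for the optimist, and on $r$-peelable networks with $r$ large enough for the pessimist.

We have not found the exact values on every network. Theorem \ref{th:two} shows that even $\oX(G)$ can depend on more than $\alpha(G)$, and our safety results are bounds. It also remains open how far a pessimist can exceed $m(G)C$ on networks from which no layer can be peeled, such as cycles of length at least four.

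\appendix
\section{Analysis and proofs of results}\label{sec:proofs}

\subsection{Preliminary analysis}

An individual's conditional payoff is strictly concave in her effort, with derivative $\E[g(\cE_k)\mid s_k]$. Hence $x$ is an equilibrium if and only if, for every $k$ and almost surely,
\begin{equation}\label{eq:foc}
\E[g(\cE_k)\mid s_k]\le0,\qquad\text{with equality when }x_k>0.
\end{equation}
In particular $x_k\le\bar e$, and
\begin{equation}\label{eq:obey}
\E[g(\cE_k)]\le0,\qquad\E[\varphi(x_k)g(\cE_k)]=0\quad\text{for all bounded measurable $\varphi$ with $\varphi(0)=0$.}
\end{equation}
Conversely, suppose that a random profile $x\ge0$ satisfies \eqref{eq:obey} for every $k$. Then $\E[\mathbf 1_{\{x_k=0\}}g(\cE_k)]=\E[g(\cE_k)]\le0$, so \eqref{eq:foc} holds with $s_k=x_k$. Thus $x$ is an equilibrium of the policy that recommends $x_k$ to $k$.

The mean of a bounded random vector is a convex combination of finitely many of its values. Apply this to the vector consisting of the indicators of the states together with $T$, $b(T)$, $g(T)$ and $\sum_iY_ig(Y_i)$. It follows that any bounded $(Y_1,\dots,Y_a)\ge0$ satisfying \eqref{eq:plan} can be replaced by an $a$-plan with the same $\E[T]$ and $\E[b(T)]$. We use this without further comment.

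Call a plan \emph{regular} if $Y_i>0$ and $\E[Y_ig(Y_i)]=0$ for every $i$. Call it \emph{strict} if it is regular and $\E[g(T)]<0$.

\begin{lemma}[Regular and strict plans]\label{lem:reg}
Every $a$-plan can be replaced by a regular one whose total $T$ is pointwise at least as large. A strict $a$-plan exists for every $a$. Consequently $W_a$ and $S_a$ are suprema over strict plans.
\end{lemma}

\begin{proof}
Replace $Y_i$ by $e_\iota$ wherever $Y_i=0$. This leaves $Y_ig(Y_i)$ unchanged. Next add a constant $t\ge0$ to every $Y_i$. The sum $\sum_i\E[(Y_i+t)g(Y_i+t)]$ is continuous in $t$, nonnegative at $0$ and negative at $\bar e$, so we can make it zero. Finally, permute the coordinates uniformly at random, which makes each summand zero. No step lowers $T$, so $\E[g(T)]\le0$ is preserved.

For a strict plan, pick states $l,h$ with $e_l<e_h$. Set $Y=e_\iota$ in all other states, and set $Y=y_l$ slightly above $e_l$ in state $l$. By the intermediate value theorem there is a $y_h\in(y_l,e_h)$ with
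\[
\mu_0(l)\,y_l\,g(y_l;l)+\mu_0(h)\,y_h\,g(y_h;h)=0.
\]
Set $Y=y_h$ in state $h$. Then $\E[g(Y)]=\mu_0(h)g(y_h;h)(1-y_h/y_l)<0$, so $(Y,\dots,Y)$ is a strict $a$-plan. Mixing the law of any regular plan with an arbitrarily small positive weight of this one gives a strict plan.
\end{proof}

\begin{lemma}[The constant $W$]\label{lem:dual}
The extrema in \eqref{eq:W} are attained. Moreover, $W_a\le W$ for all $a$, and $W_a\to W$ as $a\to\infty$.
\end{lemma}

\begin{proof}
By concavity and boundedness, $0\le yb'(y;\iota)\le2(b(y;\iota)-b(y/2;\iota))\to0$ as $y\to\infty$. Also $y(b'(y;\iota)-p)>0$ for small $y>0$ and $p\le c$. So the maxima in $\Pi(p)$ exist, and all maximizers are positive.

Let $W'$ be the supremum of $\E[Y]$ over finitely valued $Y\ge0$ with $\E[Yg(Y)]\ge0$. By \eqref{eq:weak}, $W'\le\Pi(p)/(c-p)$ for all $p\in[0,c)$. The objective and the constraint are linear in the law of $(\iota,Y)$, and a small positive constant satisfies the constraint strictly. By the Lagrange multiplier theorem for convex programs, there is a $\lambda\ge0$ with
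\[
\E[Y]+\lambda\E[Yg(Y)]\le W'\qquad\text{for all finitely valued }Y\ge0.
\]
Since $g\ge-c$, large constants $Y$ force $\lambda c\ge1$. So $p=c-1/\lambda$ lies in $[0,c)$, and the left side equals $\E[Y(b'(Y)-p)]/(c-p)$. Choosing a maximizer in each state gives $\Pi(p)/(c-p)\le W'$. Hence the minimum is attained and $W=W'$.

Applying \eqref{eq:weak} to each coordinate of a plan and summing gives $W_a\le W$. Conversely, take any $Y$ admissible for $W'$ and replace its zero values by $e_\iota$. Then $(Y,\dots,Y)$ is an $a$-plan as soon as $a\min Y\ge\bar e$. Thus $\liminf_aW_a\ge W$.
\end{proof}

The next lemma is the weighted form of Erd\H{o}s's argument \cite{Erd}. Its second part corresponds to the known equality case of the Motzkin--Straus theorem \cite{MS}.

\begin{lemma}[Grouping]\label{lem:group}
Let $x\in[0,\infty)^V$.
\begin{enumerate}
\item Let $U\subseteq V$ induce a subgraph with independence number $a$. The set $\{k\in U:x_k>0\}$ can be partitioned into possibly empty groups $D_1,\dots,D_a$ such that $\cE_k\ge Y_i:=x(D_i)$ for all $k\in D_i$. Hence, in every state,
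\begin{equation}\label{eq:group}
\sum_{k\in U}x_k\,g(\cE_k;\iota)\le\sum_{i=1}^aY_i\,g(Y_i;\iota),
\end{equation}
with equality only if $\cE_k=Y_i$ for all $i$ and all $k\in D_i$.
\item Suppose $x(V)=\alpha(G)y$ with $y>0$, and $\cE_k=y$ whenever $x_k>0$. Then the support of $x$ consists of $\alpha(G)$ disjoint cliques with no edges between them, each of total effort $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $U_1=\{k\in U:x_k>0\}$. While $U_i$ is nonempty, choose $v_i\in U_i$ to minimize $x(N[v_i]\cap U_i)$, and put $D_i=N[v_i]\cap U_i$ and $U_{i+1}=U_i\setminus D_i$. The nodes $v_i$ are independent, so there are at most $a$ steps. For $k\in D_i$, minimality gives $\cE_k\ge x(N[k]\cap U_i)\ge Y_i$. Part 1 follows because $g$ is strictly decreasing.

For part 2, take $U=V$. Any node $v$ of the support may serve as $v_1$. Each $Y_i$ is at most $y$ and their sum is $\alpha(G)y$, so all equal $y$. If some $k\in U_2$ had a neighbour in $D_1$, then $Y_2\le x(N[k]\cap U_2)<y$, a contradiction. So $N[v]\cap U_1$ is a connected component of the support. Since $v$ was arbitrary, every component is a clique of total effort $y$.
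\end{proof}

We break ties by a fixed order of the nodes, so that the $Y_i$ are measurable functions of $x$.

\begin{lemma}[Sharing a total]\label{lem:share}
Let $Y>0$ take finitely many values and be jointly distributed with $\iota$. Put $R=\max Y/\min Y$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $r\ge2\lceil R\rceil$;
\item[(ii)] $Y$ takes two values and $r\ge\lceil R\rceil+1$;
\item[(iii)] $Y$ takes two values, $R$ is an integer and $r\ge R$.
\end{enumerate}
Then there are random shares $\xi_1,\dots,\xi_r\ge0$ with sum $Y$ such that
\[
\E[\varphi(\xi_j)\mid\iota,Y]=\kappa(\varphi)\,Y
\]
for every $j$ and every bounded measurable $\varphi$ with $\varphi(0)=0$, where $\kappa(\varphi)$ is a constant. In particular, if $\E[Yg(Y)]=0$, then
\begin{equation}\label{eq:share}
\E[\varphi(\xi_j)g(Y)]=0.
\end{equation}
\end{lemma}

\begin{proof}
Choose units so that $\min Y=1$. Given $Y=y$, we use fresh randomness to cut $[0,y]$ into at most $r$ pieces. We pad the list of lengths with zeros and permute it uniformly. It then suffices to make $F(y)$, the expected sum of $\varphi$ over the lengths, proportional to $y$. Write $\bar\varphi=\int_0^1\varphi$.

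The basic cut is at the points of $u+\mathbb Z$, with $u$ uniform on $(0,1)$. The number $J$ of cuts satisfies $1\le J\le\lceil y\rceil$ and $\E[J]=y$. Each of the two end pieces has a length uniform on $(0,1)$, and the $J-1$ inner pieces have length $1$.

In case (i), make the basic cut and split each inner piece at a uniform point. There are $2J\le r$ pieces, and $F(y)=2\bar\varphi+2(y-1)\bar\varphi=2y\bar\varphi$.

In case (ii), make the basic cut when $y=R$. There are $J+1\le r$ pieces, and $F(R)=2\bar\varphi+(R-1)\varphi(1)$. When $y=1$, make the basic cut with probability $1/R$ and otherwise leave the interval whole. Then $F(1)=F(R)/R$.

In case (iii), cut into unit pieces, so that $F(y)=y\varphi(1)$.
\end{proof}

\begin{lemma}[An optimal law]\label{lem:limit}
For every $G$ there is a law of $(\iota,x)$ on $I\times[0,\bar e]^V$ with $\iota\sim\mu_0$ and $\E[x(V)]=\oX(G)$ that satisfies \eqref{eq:obey} for all $k$ and all continuous $\varphi$ with $\varphi(0)=0$.
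\end{lemma}

\begin{proof}
Take equilibria whose values tend to $\oX(G)$. Their laws live on a compact space, so a subsequence converges weakly. All the integrands involved are continuous.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}, parts 1 and 4}

\paragraph{Upper bounds.} Fix a policy and an equilibrium. Let $U$ be $V$ or $N[k]$, and apply Lemma \ref{lem:group} to each realized profile. By \eqref{eq:obey}, the left side of \eqref{eq:group} has mean zero. Also $T=x(U)\ge\cE_k$, so $\E[g(T)]\le\E[g(\cE_k)]\le0$. The group totals therefore satisfy \eqref{eq:plan}.

With $U=V$ we obtain $\E[x(V)]\le\alpha(G)W_{\alpha(G)}$. Together with Lemma \ref{lem:dual} and the public value $\alpha(G)C$, this proves 1(a). With $U=N[k]$ we obtain $\E[b(\cE_k)]\le S_a$, where $a$ is the local independence number of $k$. Averaging over $k$ gives the bound in part 4.

\paragraph{Sharpness.} Fix a strict $a$-plan, and any $r$ large enough for Lemma \ref{lem:share}(i) to apply to each $Y_i$. A \emph{block} is a disjoint union of $a$ cliques of size $r$. Form $G$ from $M\ge2$ blocks by joining every two nodes that lie in different blocks. Every independent set lies within one block, and every $N[k]$ contains a whole block. Thus $\alpha(G)=a$, $f_a(G)=1$, and $G$ is $r$-thick.

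The government draws the plan and, independently, one block uniformly at random. In the $i$th clique of that block it recommends the shares of $Y_i$. To everyone else it recommends zero. A node $k$ in the $i$th clique of its block has $\cE_k=Y_i$ if its block is chosen, and $\cE_k=T$ otherwise. The equality in \eqref{eq:obey} follows from \eqref{eq:share}. Moreover,
\[
\E[g(\cE_k)]=\tfrac1M\E[g(Y_i)]+\big(1-\tfrac1M\big)\E[g(T)],
\]
which is negative for large $M$ by strictness. So the recommendations form an equilibrium. Its aggregate effort is $\E[T]$, and its safety is at least $(1-1/M)\E[b(T)]$. Lemmas \ref{lem:reg} and \ref{lem:dual} now give 1(b) and the rest of part 4.

\paragraph{Part 1(c).} Suppose $W$ is attainable. By Lemma \ref{lem:reg}, a regular $1$-plan $Y$ has $\E[Y]=W$. Take any $r$ allowed for $Y$ by Lemma \ref{lem:share}, and let $G$ be $r$-thick with cliques $H_1,\dots,H_{\alpha(G)}$. Recommend shares of the same $Y$ in every $H_i$, and zero elsewhere.

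Members of the cliques have $\cE_k=Y$, so they satisfy \eqref{eq:obey}. Any other node $k$ is adjacent to all of some $H_i$. Otherwise $k$ and one non-neighbour from each $H_i$ would form an independent set of size $\alpha(G)+1$. Hence $\cE_k\ge Y$ and $\E[g(\cE_k)]\le0$. We have an equilibrium with aggregate effort $\alpha(G)W$.

Conversely, suppose $\oX(K_r)=W$ for a complete network $K_r$. Under the law of Lemma \ref{lem:limit}, put $Y=x(V)$, which equals every $\cE_k$. Then $\E[Y]=W$ and $\E[g(Y)]\le0$. Summing \eqref{eq:obey} over $k$ with $\varphi(t)=t$ on $[0,\bar e]$ gives $\E[Yg(Y)]=0$. So $W$ is attainable.

If $W$ is not attainable, we therefore have $\oX(K_r)<W$ for every $r$. The network $K_r$ is $r$-thick, while the sharpness construction gives $r$-thick networks with $\oX(G)/\alpha(G)$ arbitrarily close to $W$. So the ratio is not constant. \qed

\subsection{Proof of Theorem \ref{th:main}, parts 2(b) and 3(b)}

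\begin{lemma}[Unique totals]\label{lem:unique}
Let $Y$ be a strict $1$-plan, let $r$ be allowed for $Y$ by Lemma \ref{lem:share}, and let $G$ be $r$-peelable. In each layer, tell the leaders their shares of $Y$, and tell the followers nothing. This policy has an equilibrium. In every equilibrium, followers exert no effort and $x(Q_i)=Y$ almost surely for all $i$.
\end{lemma}

\begin{proof}
Existence was shown in the proof of 1(c). Fix any equilibrium and a layer $i$, and assume inductively that the followers of earlier layers exert no effort. These followers are the only possible neighbours of $H_i$ outside $Q_i$. So every $v\in H_i$ has $\cE_v=Z:=x(Q_i)$, and every follower $k\in Q_i$ has $\cE_k\ge Z$. The followers are uninformed, so their total effort $z$ is a constant.

For a leader $v$ with signal $\xi_v$, condition \eqref{eq:foc} gives $\E[(x_v-\xi_v)g(Z)]\ge0$. For a follower $k$ it gives $\E[x_kg(Z)]\ge\E[x_kg(\cE_k)]=0$. Summing over $Q_i$,
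\[
\E[(Z-Y)g(Z)]\ge0.
\]
On the other hand, \eqref{eq:share} and $\E[g(Y)]<0$ give $\E[g(Y)\mid\xi_v]\le0$, with equality when $\xi_v>0$. Hence $\E[(x_v-\xi_v)g(Y)]\le0$ for each leader, and
\[
\E[(Z-Y)g(Y)]\le z\,\E[g(Y)].
\]
Subtracting, and using that $g$ is decreasing,
\[
0\le\E\big[(Z-Y)(g(Y)-g(Z))\big]\le z\,\E[g(Y)].
\]
Since $\E[g(Y)]<0$, we get $z=0$. Since $g$ is strictly decreasing, we then get $Z=Y$ almost surely.
\end{proof}

There are $\alpha(G)$ layers and every node lies in one of them. The lemma therefore gives
\[
\uX(G)\ge\alpha(G)\,\E[Y]\qquad\text{and}\qquad\uB(G)\ge\E[b(Y)].
\]

For 2(b), mix a regular $1$-plan attaining $W$ with weight $\varepsilon$ of a fixed strict $1$-plan. The mixture is strict, and its set of values is the same for all $\varepsilon\in(0,1)$. So one $r$ serves for all $\varepsilon$. Letting $\varepsilon\to0$ gives $\uX(G)\ge\alpha(G)W$, and 1(a) gives equality.

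For 3(b), use Lemma \ref{lem:reg} to choose a strict $1$-plan with $\E[b(Y)]\ge S_1-\eta$. No larger constant works, because $K_r$ is $r$-peelable and $\uB(K_r)\le\oB(K_r)\le S_1$ by part 4. \qed

\subsection{Proof of Theorem \ref{th:main}, parts 2(a) and 3(a)}

We first treat a single layer. Write $u_+=\max(u,0)$.

\begin{lemma}[Assigning the effort to a leader]\label{lem:anchor}
Let $\sigma$ be a finite signal about $\iota$, and let $\eta>0$. There are finite signals $s,t$, jointly distributed with $(\iota,\sigma)$, and a number $\rho>0$ with the following property. Take any network and any policy under which one node $v$ of a clique $Q$ observes exactly $s$ and the other nodes of $Q$ observe exactly $t$. In every equilibrium with $\E[x(N[v]\setminus Q)]\le\rho$,
\begin{equation}\label{eq:anchor}
\E[x(Q\setminus\{v\})]\le\eta\qquad\text{and}\qquad\E\big[(e^*(\mu_\sigma)-x_v)_+\big]\le\eta.
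\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the signals.} By Assumption \ref{as:2}, some state $j$ has $e_j\ne e^*(\mu_0)$. The posteriors given $\iota=j$ and given $\iota\ne j$ have different unilateral efforts, since a common value would equal $e^*(\mu_0)$. Call these efforts $e^-<e^+$, and let $\chi$ be the indicator of the event that gives $e^+$. Put $\Delta=e^+-e^-$. Choose an integer $L$ with $L\Delta\ge e^-$, and $\varepsilon\in(0,1)$ with $\varepsilon\bar e<\eta$.

Randomize independently of $(\iota,\sigma)$ as follows.
\begin{itemize}
\item With probability $1-\varepsilon$, set $s=\sigma$ and $t=0$.
\item With probability $\varepsilon$, draw $i$ uniformly from $\{0,\dots,L\}$, and set $s=\langle i\rangle$ and $t=i+\chi$. The symbols $\langle i\rangle$ are distinct from the values of $\sigma$.
\end{itemize}
Call a value of $s$ and a value of $t$ \emph{linked} if they occur together with positive probability. The graph of links is connected. Define $w(\sigma)=e^*(\mu_\sigma)$ and $w(\langle i\rangle)=e^--i\Delta$. By construction, for every linked pair,
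\begin{equation}\label{eq:root}
y\mapsto\E[g(y)\mid s,t]\ \text{ is strictly decreasing and vanishes at }y=w(s)+t\Delta.
\end{equation}

\emph{Step 2: a maximum principle.} Suppose that functions $u(s),z(t)\in[0,\bar e]$ satisfy
\begin{align}
\E[g(u(s)+z(t))\mid s]&\le0\quad\text{for all }s,\label{eq:lead}\\
\E[g(u(s)+z(t))\mid t]&\ge0\quad\text{whenever }z(t)>0.\label{eq:follow}
\end{align}
Let $D=\max_t(z(t)-t\Delta)$. We claim that $D\le0$. Suppose instead that $D>0$.

First, $u(s)\ge w(s)-D$ for all $s$. Otherwise $u(s)+z(t)<w(s)+t\Delta$ for every $t$ linked to $s$, and \eqref{eq:root} contradicts \eqref{eq:lead}.

Now let $t$ attain the maximum $D$. Then $z(t)>0$, and $u(s)+z(t)\ge w(s)+t\Delta$ for every linked $s$. By \eqref{eq:root} and \eqref{eq:follow}, these are all equalities. So $u(s)=w(s)-D$ for every $s$ linked to $t$.

For such an $s$ we have $u(s)+z(t')\le w(s)+t'\Delta$ for every linked $t'$. By \eqref{eq:root} and \eqref{eq:lead}, these are again equalities. So every such $t'$ attains the maximum too.

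By connectedness, $u(s)=w(s)-D$ for all $s$. But then $u(\langle L\rangle)=e^--L\Delta-D<0$, a contradiction.

Thus $D\le0$, and in particular $z(0)=0$. Each value of $\sigma$ is linked only to $t=0$, so \eqref{eq:lead} gives $u(\sigma)\ge e^*(\mu_\sigma)$. Consequently
\begin{equation}\label{eq:small}
\E[z(t)]\le\varepsilon\bar e<\eta,\qquad\E\big[(e^*(\mu_\sigma)-u(s))_+\big]\le\varepsilon\bar e<\eta.
\end{equation}

\emph{Step 3: small outside effort.} If no $\rho$ works, there is a sequence of equilibria that violate \eqref{eq:anchor} and have $\E[x(N[v]\setminus Q)]\to0$. In each, write $u(s)=x_v$ and $z(t)=x(Q\setminus\{v\})$.

If $z(t)>0$, some $k\in Q\setminus\{v\}$ is active at $t$, and $\cE_k\ge u(s)+z(t)$. So \eqref{eq:foc} gives \eqref{eq:follow}, and also $z(t)\le\bar e$. The pairs $(u,z)$ thus lie in a fixed compact subset of a Euclidean space, and we pass to a convergent subsequence.

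The limit satisfies \eqref{eq:follow}. It satisfies \eqref{eq:lead} by \eqref{eq:foc} for $v$, because $g$ is bounded and uniformly continuous and the outside effort tends to zero in mean. So the limit satisfies \eqref{eq:small}. By continuity, \eqref{eq:anchor} holds far along the subsequence, a contradiction.
\end{proof}

Now fix a $1$-peeling with leaders $v_1,\dots,v_q$ and remainder $G'$. If $q=0$, part 2(a) is the public result, so let $q\ge1$. Fix a finite signal $\sigma$ and $\eta>0$.

\paragraph{The remainder.} Every node of $G'$ is told $\sigma$. Its neighbours outside $G'$ are all followers. We claim there is a $\rho_{q+1}>0$ such that, in any equilibrium in which the followers' expected total effort is at most $\rho_{q+1}$, the expected effort in $G'$ is at least $m(G')\E[e^*(\mu_\sigma)]-\eta$.

If not, take a limit of counterexamples as in Step 3. The limiting strategies in $G'$ satisfy \eqref{eq:foc} with no outside effort. For each value of $\sigma$ they are therefore $e^*(\mu_\sigma)$ times a solution of \eqref{eq:lcp} on $G'$. Their total is at least $m(G')e^*(\mu_\sigma)$, a contradiction.

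\paragraph{The layers.} For $i=q,q-1,\dots,1$ in turn, apply Lemma \ref{lem:anchor} with tolerance
\[
\eta_i=\frac1q\min(\eta,\rho_{i+1},\dots,\rho_{q+1}).
\]
This yields a pair of signals for layer $i$ and a number $\rho_i$. Draw the $q$ pairs independently given $(\iota,\sigma)$. The resulting policy is finite, so it has an equilibrium.

Consider any equilibrium. The neighbours of $v_i$ outside $Q_i$ are followers of earlier layers. By induction on $i$, their expected total effort is at most $\sum_{j<i}\eta_j\le\rho_i$, so \eqref{eq:anchor} holds in layer $i$ with tolerance $\eta_i$. It follows that all followers together exert at most $\rho_{q+1}$ in expectation, and that
\begin{equation}\label{eq:short}
\sum_{i=1}^q\E\big[(e^*(\mu_\sigma)-x_{v_i})_+\big]\le\eta.
\end{equation}

\paragraph{Part 2(a).} In every equilibrium, $\E[x(V)]\ge(q+m(G'))\E[e^*(\mu_\sigma)]-2\eta$. Choose $\sigma$ to attain $C$ and let $\eta\to0$. This proves the first inequality.

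For the second, take a minimizing solution of \eqref{eq:lcp} on $G'$, and extend it by $1$ on leaders and $0$ on followers. The extension solves \eqref{eq:lcp} on $G$, so $m(G)\le q+m(G')$. Finally, a chordal graph has a $1$-peeling with empty remainder and $q=\alpha(G)$.

\paragraph{Part 3(a).} For every node $k$,
\[
\cE_k\ge|N[k]\cap H|\,e^*(\mu_\sigma)-\sum_i(e^*(\mu_\sigma)-x_{v_i})_+.
\]
The benefit is increasing and has Lipschitz constant $\max_\iota b'(0;\iota)$. By \eqref{eq:short}, the safety in every equilibrium is at least the stated bound minus $\eta\max_\iota b'(0;\iota)$. Let $\eta\to0$. \qed

\subsection{Proof of Corollary \ref{cor:public}}

By parts 1(a) and 1(b), $\oX(G)=\alpha(G)C$ for all $G$ if and only if $C=W$. The variable $Y=e^*(\mu_\sigma)$ has $\E[Y]=C$ and $\E[Yg(Y)]=0$. The minimum in \eqref{eq:W} is attained, so $C=W$ if and only if \eqref{eq:weak} is an equality for this $Y$ and some $p\in[0,c)$. That is the stated condition. \qed

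\subsection{Proof of Theorem \ref{th:two}}

A $1$-plan $Y$ attaining $W$ gives equality in \eqref{eq:weak} at $p$ and has $\E[Yg(Y)]=0$. Hence $Y=y_\iota>0$. If $g(y_\iota;\iota)$ vanished in one state, it would vanish in both, and full disclosure would give $C\ge W$. If $y_h=y_l$, their common value would be $e^*(\mu_0)$, and no disclosure would give $C\ge W$. Since $W>C$, we conclude that $R>1$ and that $g(y_\iota;\iota)\ne0$ in both states.

The sufficient conditions now follow from the proof of Theorem \ref{th:main}, part 1(c), using cases (ii) and (iii) of Lemma \ref{lem:share}.

For necessity, suppose $\oX(G)=aW$ with $a=\alpha(G)$. Take the law in Lemma \ref{lem:limit} and apply Lemma \ref{lem:group} with $U=V$. Then
\[
(c-p)aW=(c-p)\E[x(V)]+\sum_k\E[x_kg(\cE_k)]
\le\sum_{i=1}^a\E\big[Y_i(b'(Y_i)-p)\big]\le a\,\Pi(p)=(c-p)aW.
\]
Both inequalities must be equalities. So, almost surely, every $Y_i$ equals $y_\iota$, and $\cE_k=y_\iota$ whenever $x_k>0$. By the second part of Lemma \ref{lem:group}, the support of $x$ consists of $a$ disjoint cliques with no edges between them, each of total effort $y_\iota$.

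Relabel the states if necessary so that $y_l<y_h$. The event $x_k>y_l$ can occur only in state $h$. Applying \eqref{eq:obey} with $\varphi(t)=(t-y_l)_+$ on $[0,\bar e]$ gives
\[
g(y_h;h)\,\E[(x_k-y_l)_+]=0.
\]
Since $g(y_h;h)\ne0$, we have $x_k\le y_l$ almost surely. In state $h$, each of the $a$ cliques therefore has at least $y_h/y_l=R$ members. Hence $G$ is $\lceil R\rceil$-thick. \qed

\end{document}
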